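# The Price of a Pivot: Black-Box Limits of Sampling with Parity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based samplers such as PAWS add parity constraints to a model on $n$ bits, call a solver a bounded number of times, and return a slightly biased sample. We ask how small the bias can be. We treat the solver as an arbitrary memoryless black box, cap the number of calls in every run, and require success probability at least $1/2$.

Exact sampling then needs $\Omega(n/\log n)$ calls, even if the number of solutions is known within a factor of two and each call may use a disjunction of polynomially many parity systems. With such disjunctions the bound is tight. Without them, $O(n)$ calls suffice.

For relative error $\epsilon$, with one parity system per call, we prove a lower bound of $\tilde\Omega(\min\{\sqrt n,\log^{1/4}(1/\epsilon)\})$ calls. Given a constant-factor estimate of the number of solutions, $O(\log^{1/3}(1/\epsilon))$ calls suffice, where the guarantee of PAWS requires order $1/\epsilon$.

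## 1 Introduction

Random parity constraints turn a combinatorial solver into a sampler. The PAWS algorithm of Ermon, Gomes, Sabharwal and Selman [1] applies this idea to weighted models. It embeds the model in an unweighted set, hashes that set, and enumerates the survivors, giving up when their number reaches a *pivot*. The pivot caps the work in each run. It also introduces bias, because some configurations land in crowded cells more often than others. In the analysis of [1], reducing the bias to $\epsilon$ reduces the success probability to order $\epsilon$. The authors point out that exactness is available in principle from more complicated hash functions, and accept the bias in exchange for using parity constraints. We ask how much of this loss is unavoidable.

Jerrum et al. [2] obtained almost uniform samples from an NP oracle in time polynomial in $n$ and $\log(1/\epsilon)$. Bellare et al. [3] obtained exactly uniform samples with polynomially many queries. They use hash functions of high independence and ask whether *any* cell is overfull, a query that involves many copies of the model. Practical samplers [1, 4, 5] instead add constraints to a single copy. For this kind of access, the best worst-case bound we know is that of Delannoy and Meel [6], who use $O(1/\epsilon+\log n\log(1/\epsilon))$ calls.

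The closest lower bounds concern counting. Stockmeyer [7] introduced the query model, and Chakraborty et al. [8] proved that approximate counting needs $\tilde\Omega(\log n)$ calls to a solver that returns solutions, even with arbitrary added constraints. These results do not address the cost of sampling once the count has been estimated.

We show that this remaining cost is almost linear in $n$ for exact sampling, and is a fractional power of $\log(1/\epsilon)$ for approximate sampling in high dimension. All bounds below are black-box and count calls in the worst case, at success probability $1/2$.

| Task | Parity systems per call | Lower bound | Upper bound |
|---|---|---|---|
| Exact | $n^c$, for fixed $c>0$ | $\Omega(n/\log n)$ | $O(n/\log n)$ |
| Exact | one | $\Omega(n/\log n)$ | $O(n)$ |
| Error $\epsilon$, size estimate given | one | $\tilde\Omega(\min\{\sqrt n,\log^{1/4}\frac1\epsilon\})$ | $O(\log^{1/3}\frac1\epsilon)$ |

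The lower bounds allow arbitrary adaptivity and computation. The exact upper bounds extend to weighted models with one additional MAP query.

We use several familiar tools: vanishing polynomials found by dimension counting, as in Dvir's Kakeya bound [9], random $\epsilon$-nets [10], coin simulation in the style of Bernoulli factories [11], and Richardson extrapolation. The main new ingredient is a linear functional that sends the success probability of every exact sampler to zero, yet nearly preserves that of any algorithm making few calls.

## 2 Setup and Problem Definition

Let $X=\mathbb F_2^n$ with $n\ge2$, and let $S\subseteq X$ be an unknown nonempty set. Logarithms are to base two. A *cell* is the solution set of a system of parity constraints, so it is an affine subspace or is empty. There are at most $2^{n(n+1)}$ nonempty cells.

A *call* of width $s$ specifies a set
$$Q=(A_1\cup\dots\cup A_s)\setminus E,$$
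where the $A_j$ are cells and $E$ is a list of blocked points. The *solver* returns a point of $S\cap Q$, or $\bot$ if there is none. It is memoryless, meaning that its answer is a function of $S$ and the call as written. An *ordered solver* returns the first point of $S\cap Q$ in a fixed total order on $X$.

**Definition 1.** A *$(q,s)$-sampler* is a randomized algorithm that in every run makes at most $q$ calls, each of width at most $s$ and with at most $q$ blocked points, and then outputs a point or fails. Write $P_S(x)$ for the probability that it outputs $x$, and $\sigma(S)=\sum_xP_S(x)$ for its success probability. It is *$\epsilon$-accurate* on $S$ if it outputs only points of $S$ and
$$\big|\,|S|\,P_S(x)-\sigma(S)\big|\le\epsilon\,\sigma(S)\qquad\text{for all }x\in S.$$
It is *exact* if this holds with $\epsilon=0$. It has either property *near $B$* if it has it on every $S\supseteq B$ with $|S|\le2|B|$.

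Our algorithms work with every memoryless solver and may toss coins of rational bias. Our lower bounds hold for one ordered solver, even when the sampler knows its order.

Once the number of constraints has been chosen, PAWS with pivot $P$ is a $(P,1)$-sampler on its embedded set. The embedding does not avoid our lower bounds. If the weight function is the indicator of $S$, the embedded set is $S\times\{0,1\}^{n'-n}$. A call on that set projects to a call on $S$ with no greater width and no more blocked points. A MAP query or an evaluation of the weight is also a single call.

## 3 Lower Bounds by Cover, Order, and Cancel

The argument has three steps. We first cover every union of a few small cells by an algebraic set. We then choose the solver's order so that the first few points of a cell determine which covering sets contain it. Finally, we define a functional under which all but a few transcripts cancel.

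### 3.1 Cover: Containers for Small Cells

Fix $q,s\ge1$ and integers $1\le d<n$ and $D\ge1$. A cell is *small* if it has at most $2^d$ points. A set is *thin* if it lies in a union of at most $qs$ small cells.

**Definition 2.** A *container system* is a family $\mathcal V$ of proper subsets of $X$ such that:

- (a) every thin set lies in some $V\in\mathcal V$;
- (b) for every cell $A$ and every $V\in\mathcal V$, either $A\subseteq V$ or $|A\setminus V|\ge2^{-D}|A|$.

**Lemma 1.** *If $n\ge4d$, $2^D\ge qs$ and $D\le d/2$, there is a container system with $\log|\mathcal V|\le qs\,n(n+1)$.*

*Proof.* The functions $X\to\mathbb F_2$ of degree at most $D$ form a space of dimension $\binom n{\le D}$. Vanishing on a small cell imposes at most $\binom d{\le D}\le(D+1)\binom dD$ linear conditions. Moreover,
$$\binom n{\le D}>\binom nD\ge4^D\binom dD\ge qs\binom d{\le D}.$$
Hence, for each list of $qs$ nonempty small cells, some nonzero function of degree at most $D$ vanishes on all of them. Choose one such function per list and put its zero set in $\mathcal V$. This gives (a) and the size bound.

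A nonzero function of degree at most $D$ on an affine space over $\mathbb F_2$ is nonzero on at least a $2^{-D}$ fraction of the space. This is the minimum distance of the Reed–Muller code [12]. Applying it to the restriction to $A$ gives (b). ∎

### 3.2 Order: A Hard Instance and Its Solver

Given a container system, define
$$K=\lceil\log|\mathcal V|\rceil+n(n+1)+q+2,\qquad t_0=2^DK,\qquad t=(q+1)t_0,\qquad m=t\,2^{n-d}.$$
Assume $t<2^d$, so that $m<2^n$. Given an order on $X$, let $B$ consist of its first $m$ points. The *key* of a cell consists of its first $t$ points, or of the whole cell if it has fewer.

**Lemma 2.** *There is an order on $X$ such that:*

1. *every cell that is not small has more than $q$ points in $B$;*
2. *if $A$ is a cell with $|A|>t$, and $V\in\mathcal V$ contains all but at most $q$ points of its key, then $A\subseteq V$.*

*Proof.* Choose the order uniformly at random. A uniformly random $j$-element subset avoids a set of relative density $\rho$ with probability at most $e^{-\rho j}$.

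Cut $B$ into $q+1$ consecutive blocks of size $t_02^{n-d}$. A given block avoids a given non-small cell with probability at most $e^{-K}$.

Likewise, cut the key of each cell with $|A|>t$ into $q+1$ blocks of size $t_0$. If $A\not\subseteq V$, a given block avoids $A\setminus V$ with probability at most $e^{-K}$, by (b).

The probability that any of these events occurs is at most $2(q+1)2^{n(n+1)}|\mathcal V|e^{-K}<1$. If none occurs, both claims hold. ∎

Fix this order and its ordered solver. We consider instances $S=B\cup Z$ with $Z\subseteq X\setminus B$. For $U\subseteq X\setminus B$, let
$$\chi_U(Z)=\mathbf 1[U\cap Z=\emptyset].$$
These monomials form a basis of the real functions of $Z$.

A sampler is a probability distribution over decision trees of depth at most $q$. If a call $Q$ meets $B$, its answer is the first point of $Q$, whatever $Z$ is. We say that the other calls are *free*. By Lemma 2(1), every cell in a free call is small.

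A free call returns $\bot$ exactly when $Z$ avoids $Q$. It returns $a\in Q$ exactly when $a\in Z$ and $Z$ avoids the earlier points of $Q$. The indicator of reaching a given leaf is therefore
$$\chi_U\prod_{a\in W}(1-\chi_{\{a\}})=\sum_{W'\subseteq W}(-1)^{|W'|}\chi_{U\cup W'}.\tag{1}$$
Here $W$ is the set of points returned by free calls, and $U$ is the union of the sets that the free calls require $Z$ to avoid. Every set $U\cup W'$ in (1) is thin.

### 3.3 Cancel: A Functional That Annihilates Exact Samplers

**Definition 3.** Let $u_1,u_2,\dots$ be independent uniform points of $X$. For $U\subseteq X$, let $\tau$ be the least $j\ge0$ such that no container includes $U\cup\{u_1,\dots,u_j\}$, and set
$$\varphi(U)=\mathbb P[u_1,\dots,u_\tau\notin B].$$
Let $\Phi$ be the linear functional on functions of $Z$ defined by $\Phi(\chi_U)=\varphi(U)$.

Note that $\varphi(U)$ depends only on which containers include $U$.

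**Lemma 3.** *For all $U$, we have $0\le1-\varphi(U)\le t^22^{-d}$. For thin $U\subseteq X\setminus B$, we have $\Phi(|S|\chi_U)=0$, where $|S|=|B\cup Z|$ is viewed as a function of $Z$.*

*Proof.* By (b) with $A=X$, each container has density at most $1-2^{-D}$. Thus $\mathbb P[\tau>j]\le|\mathcal V|(1-2^{-D})^j$, which is at most $(1-2^{-D})^{j-t_0}$ for $j\ge t_0$. It follows that $\mathbb E\tau\le t_0+2^D\le t$. The event $\tau\ge j$ is independent of $u_j$, so
$$1-\varphi(U)\le\sum_{j\ge1}\mathbb P[\tau\ge j]\,\frac m{2^n}\le t^22^{-d}.$$

If $U$ is thin, then $\tau\ge1$, and conditioning on $u_1$ gives
$$2^n\varphi(U)=\sum_{u\notin B}\varphi(U\cup\{u\}).$$
Since $|S|=2^n-\sum_{u\notin B}\chi_{\{u\}}$, this is the second claim. ∎

Fix $b\in B$, and define the *defect* of a sampler by
$$\Delta(Z)=\sigma(B\cup Z)-|B\cup Z|\,P_{B\cup Z}(b).$$
By (1), $\Delta$ is a linear combination of monomials, each indexed by a thin set together with at most one further point.

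**Lemma 4.** *Every $(q,s)$-sampler satisfies*
$$\sigma(B)\le t^22^{-d}(1+2st)^q+|\Phi(\Delta)|.$$

*Proof.* By (1), $P_{B\cup Z}(b)$ is a combination of thin monomials. Lemma 3 therefore gives $\Phi(\Delta)=\Phi(\sigma)$, where $\sigma$ denotes the function $Z\mapsto\sigma(B\cup Z)$. Define $\Psi(f)=f(\emptyset)-\Phi(f)$. Then
$$\Psi(\chi_U)=1-\varphi(U),\qquad \Psi(\sigma)=\sigma(B)-\Phi(\Delta).$$
By linearity, it suffices to bound the sum of $|\Psi|$ over the leaf indicators of one decision tree.

Say that a point returned by a free call is *early* if it lies in the key of a cell of that call, and *late* otherwise. Suppose a leaf has a late answer $a$, and let $A\ni a$ be a cell of that call. Then $|A|>t$, and every unblocked point of the key of $A$ belongs to the set $U$ in (1). By Lemma 2(2), every container that includes $U$ includes $A$, and hence $a$. Adding $a$ to $W'$ therefore leaves $\varphi(U\cup W')$ unchanged. The terms of (1) cancel in pairs under $\Psi$, and the leaf contributes zero.

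Any other leaf contributes at most $2^{|W|}t^22^{-d}$, by Lemma 3. A call that meets $B$ has one possible answer. A free call has the answer $\bot$ and at most $st$ early answers. By induction on the depth, the sum of $2^{|W|}$ over leaves with no late answer is at most $(1+2st)^q$. ∎

For approximate samplers we must also bound $\Phi(\Delta)$. For this we use hyperplanes as containers.

**Lemma 5.** *Let $R=qs(d+1)+1$ and $n=R+d$. The linear hyperplanes of $X$ form a container system with $D=1$. For this system, if $t<2^d$ and the sampler is $\epsilon$-accurate near $B$, then $|\Phi(\Delta)|\le2^{4n^2}\epsilon$.*

The proof, given in the Appendix, expresses $\Phi(\Delta)$ through values of $\Delta$ on instances near $B$.

### 3.4 Main Results: Lower Bounds on the Number of Calls

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $n,q,s$, there are an ordered solver and a nonempty set $B\subseteq\mathbb F_2^n$ such that every $(q,s)$-sampler that is exact near $B$ with this solver satisfies*
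$$\sigma(B)\le2^{-n/4}(nqs)^{Cq}.$$
*In particular, success probability $1/2$ requires $q=\Omega(n/\log(ns))$.*

*Proof.* We may assume $nqs\le2^{n/(4C)}$, since otherwise the bound exceeds one. Set $d=\lfloor n/4\rfloor$ and $D=\lceil\log(2qs)\rceil$. For large enough $C$, our assumption gives $D\le d/2$, so Lemma 1 applies. The resulting $t$ is $O(q^3s^2n^2)$, so the assumption also gives $t<2^d$.

The defect $\Delta$ is a multilinear polynomial in the indicator vector of $Z$, of degree at most $qs2^d+1\le m$. By exactness, it vanishes whenever $|Z|\le m$. It is therefore the zero polynomial: otherwise it would be nonzero at the support of a minimal monomial with nonzero coefficient.

Lemma 4 now gives $\sigma(B)\le t^22^{-d}(1+2st)^q$, which is at most the stated bound. ∎

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $n\ge Cq^2s\log(2qs)$, there are an ordered solver and a nonempty set $B\subseteq\mathbb F_2^n$ such that every $(q,s)$-sampler that is $\epsilon$-accurate near $B$ with this solver, and has $\sigma(B)\ge1/2$, satisfies*
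$$\epsilon\ge2^{-Cq^4s^2\log^2(2qs)}.$$
*Consequently, for all $n$, samplers of width one need $q=\tilde\Omega(\min\{\sqrt n,\log^{1/4}(1/\epsilon)\})$.*

*Proof.* Let $d=\lceil C_0q\log(2qs)\rceil$ and $k=qs(d+1)+1+d$. Once the constant $C_0$ is fixed, a large enough $C$ ensures $k\le n$. Restrict to instances inside a fixed $k$-dimensional subspace. A call restricted to this subspace is again a call, so we may use the preceding lemmas with $k$ in place of $n$.

With hyperplanes as containers, $t=O(qk^2)$. Hence
$$\log\big(t^2(1+2st)^q\big)=O\big((1+\log C_0)\,q\log(2qs)\big),$$
which is at most $d-2$ for large enough $C_0$. In particular $t<2^d$. Lemmas 4 and 5 give
$$\tfrac12\le\tfrac14+2^{4k^2}\epsilon.$$
Since $k=O(q^2s\log(2qs))$, the bound follows. For the last claim, either this bound holds with $s=1$, or $n<Cq^2\log(2q)$. ∎

**Remark 1.** In both theorems the sampler may know $B$, and therefore knows $|S|$ within a factor of two. No improvement to the constant-factor estimation phase of PAWS can remove these costs.

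## 4 Samplers with a Hard Budget

A *random cell with $i$ rows* is $\{u:Gu=c\}$, where $G\in\mathbb F_2^{i\times n}$ and $c\in\mathbb F_2^i$ are uniform. Conditioned on containing $x$, it is a *random cell through $x$*, namely $\{u:G(u-x)=0\}$. A cell *isolates* $x$ if its intersection with $S$ is $\{x\}$.

We first show how to raise the success probability of a sampler without losing accuracy. We then apply this to two samplers that rarely succeed.

### 4.1 Raising the Success Probability

Fix $i$ and $x\in S$. Let $\delta_x$ be the probability that a random cell $A$ through $x$, with $i$ rows, fails to isolate $x$. Draw one more uniform row $g$, and define the *sibling*
$$H=\{u\in A:g\cdot(u-x)=1\}.$$

**Lemma 6.** *The probability $\beta=\mathbb P[H\cap S=\emptyset]$ is the same for all $x\in S$. Let $s\ge2$ and $\gamma=\beta^{s-1}$. Given $x\in S$, calls of width at most $s$ can simulate:*

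- *a* plain coin, *with heads probability $\gamma$, in one call;*
- *a* boosted coin, *with heads probability $(s/2)\delta_x\gamma$, in three calls.*

*Proof.* Let $G'$ be a uniform matrix with $i+1$ rows. The set $\{u:G'(u-x)=v\}$ has the same law for every $v\ne0$, because invertible row operations preserve the law of $G'$. This is the law of $H$. For $v=0$ the set contains $x$. Averaging over $v$ shows that a random cell with $i+1$ rows misses $S$ with probability $(1-2^{-i-1})\beta$. Hence $\beta$ does not depend on $x$.

For the plain coin, test whether the union of $s-1$ independent siblings misses $S$.

For the boosted coin, draw $s$ independent pairs $(A_j,H_j)$. Let $a_j$ be the answer the solver would give to $A_j\setminus\{x\}$. The solver is memoryless, so $a_j$ is independent of the extra row defining $H_j$. Thus $\mathbb P[a_j\in H_j]=\delta_x/2$.

Let $\mathcal E_j$ be the event that $a_j\in H_j$ and that $H_l$ misses $S$ for every $l\ne j$. These $s$ events are disjoint, and each has probability $\delta_x\gamma/2$. To decide their union, call $\bigcup_lH_l$. If the answer is $\bot$, none holds. If the answer lies in $H_j$, only $\mathcal E_j$ can hold, and the calls $\bigcup_{l\ne j}H_l$ and $A_j\setminus\{x\}$ decide it. ∎

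A *seed sampler with rate $\theta$ and error $\eta$* outputs only points of $S$, and outputs each $x\in S$ with probability $\theta(1+\eta_x)$, where $\theta$ is known and $|\eta_x|\le\eta$. Suppose that $s\ge4$, $r\ge1$, and
$$rs\,2^{-i}(2/s)^r\le\theta.\tag{2}$$

**Algorithm 1** (parameters $i,r,s$ and a seed sampler)

1. Choose each $j\in\{0,\dots,r-1\}$ with probability $\frac14(2/s)^j$, and choose $j=r$ with probability $\frac14(2/s)^r\,rs2^{-i}/\theta$. With the remaining probability, fail.
2. If $j<r$, draw $rs$ independent random cells with $i$ rows. Fail unless exactly one meets $S$ and that cell isolates a point $x$.
3. If $j=r$, run the seed sampler to get $x$, and draw $rs-1$ independent random cells with $i$ rows. Fail if the seed sampler fails or any of these cells meets $S$.
4. Toss $j$ boosted coins and $r-j$ plain coins at $x$. Output $x$ if all are heads, and otherwise fail.

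**Lemma 7.** *Apart from the seed sampler, Algorithm 1 makes at most $4r+2$ calls of width at most $s$. It outputs each $x\in S$ with probability $\rho(1+\delta_x^r\eta_x)$, where $\rho$ does not depend on $x$. If $\nu=rs|S|2^{-i}$ is at most $1/4$, then $|S|\rho\ge\nu/8$.*

*Proof.* By (2), the probabilities in Step 1 sum to at most $3/4$.

For Step 2, call the cells in $r$ groups of $s$. If exactly one group returns a point $x$, choose a cell of that group containing $x$. Two more calls test whether the rest of the group misses $S$ and whether this cell isolates $x$. Step 3 needs at most $r$ calls, and Step 4 at most $3r$.

Let $\beta_0$ be the probability that a random cell with $i$ rows misses $S$. Step 2 produces $x$ with probability $rs2^{-i}(1-\delta_x)\beta_0^{rs-1}$. Step 3 produces it with probability $\theta(1+\eta_x)\beta_0^{rs-1}$. Step 4 accepts with probability $(s/2)^j\delta_x^j\gamma^r$. With $\rho=\frac14rs2^{-i}\beta_0^{rs-1}\gamma^r$, the total is
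$$\rho\Big[(1-\delta_x)\sum_{j<r}\delta_x^j+\delta_x^r(1+\eta_x)\Big]=\rho(1+\delta_x^r\eta_x).$$

Both $\beta_0$ and $\beta$ are at least $1-|S|2^{-i}$, by the union bound. So for $\nu\le1/4$ we get $|S|\rho\ge\frac\nu4(1-2\nu)\ge\nu/8$. ∎

Call an integer $h\ge0$ a *size estimate* if $2^{h-7}\le|S|\le2^h$. We always take
$$i=h+2+\lceil\log(rs)\rceil.$$
Then $rs2^{-i}\le2^{-h-2}$. If $h$ is a size estimate, then $2^{-10}\le\nu\le1/4$, and so $|S|\rho\ge2^{-13}$.

### 4.2 Exact Sampling

**Theorem 3.** *For every $s\ge1$ there is a $(q,s)$-sampler with*
$$q=O\Big(\frac n{\log(2s)}+\log n\Big)$$
*that is exact and succeeds with probability at least $1/2$, for every nonempty $S$ and every memoryless solver.*

*Proof.* A call of width four can be simulated by four calls of width one, so assume $s\ge4$. As the seed sampler, draw a uniform point of $X$ and test it with one call. This has $\theta=2^{-n}$ and $\eta=0$. Set $r=\lceil n/\log(s/2)\rceil$. Then (2) holds for every $h\ge0$, and Algorithm 1 is exact whether or not $h$ is a size estimate.

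To choose $h$, draw a random cell with $j$ rows for each $1\le j\le n+2$. Call $j$ *occupied* if this cell meets $S$. Declare $0$ occupied and $n+3$ unoccupied. Binary search finds, in $O(\log n)$ calls, an occupied $j$ with $j+1$ unoccupied. Put $h=j+4$.

A cell with $j$ rows meets $S$ with probability at most $|S|2^{-j}$. By pairwise independence and Chebyshev's inequality, it misses $S$ with probability at most $2^j/|S|$. Summing two geometric series shows that, with probability at least $1/2$, all $j\le\log|S|-3$ are occupied and all $j\ge\log|S|+3$ are unoccupied. In that case $h$ is a size estimate.

One run is therefore exact and succeeds with probability at least $2^{-14}$. Return the first success among $2^{14}$ independent runs. ∎

Theorems 1 and 3 together show that the optimal cap is $\Theta(n/\log s)$ whenever $n^{\Omega(1)}\le s\le2^{n/\log n}$.

**Corollary 4.** *Let $w:X\to\mathbb Q_{\ge0}$ be nonzero. One can sample exactly from $p\propto w$, with success probability at least $1/2$, using one MAP query, $O(1)$ evaluations of $w$, and $O(n/\log(2s)+\log n)$ calls of width at most $s$ on an embedded set.*

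*Proof.* Compute $M=\max_xw(x)$. We use the embedding of [1] with ratio two, but keep the lightest configurations:
$$S_w=\{(x,y)\in X\times\{0,1\}^n:\ w(x)>0,\ \text{and }y_j=1\text{ whenever }w(x)\le M2^{-j}\}.$$
Let $j(x)$ be the number of forced bits, so that each $x$ of positive weight has $2^{n-j(x)}$ extensions. Draw $(x,y)$ by Theorem 3, and accept $x$ with probability $2^{j(x)}w(x)/M\le1$. The output probability is proportional to $w(x)$.

If $j(x)<n$, then $M2^{-j(x)}<2w(x)$. Over the points with $j(x)=n$, the terms $M2^{-j(x)}$ sum to at most $M\le\sum_xw(x)$. The acceptance probability is therefore
$$\frac{\sum_xw(x)}{\sum_{x:w(x)>0}M2^{-j(x)}}\ge\frac13.$$
A constant number of repetitions completes the proof. ∎

### 4.3 Approximate Sampling

A uniform point is a perfect seed with a very low rate. Allowing a small error gives a much higher rate. The probability that $j$ rows isolate $x$ is a polynomial in $2^{-j}$ whose value at zero is one, for every $x$. We extrapolate towards that value and then raise the remaining error to a power. The details are in the Appendix.

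**Lemma 8.** *Given $r\ge1$ and an integer $h$ with $|S|\le2^h$, there is a seed sampler with rate at least $2^{-h-6r-2}$ and error at most $2^{-r^3}$ that makes at most $2r+3$ calls of width one.*

**Theorem 5.** *Given a size estimate and $0<\epsilon\le1/2$, there is a sampler that, for every memoryless solver, is $\epsilon$-accurate, succeeds with probability at least $1/2$, and makes $O(\log^{1/3}(1/\epsilon))$ calls of width one in every run.*

*Proof.* Use Lemma 8 with $r=\lceil\log^{1/3}(4/\epsilon)\rceil$, so that $\eta\le\epsilon/4$. Run Algorithm 1 with $s=4$ and with $6r$ in place of $r$. The left side of (2) is at most $2^{-h-2-6r}$, so (2) holds.

By Lemma 7, every $x\in S$ is output with probability between $\rho(1-\eta)$ and $\rho(1+\eta)$. The relative error is thus at most $2\eta/(1-\eta)\le\epsilon$, and the success probability is at least $2^{-14}$. Repeating a constant number of times leaves the conditional output law unchanged. Finally, replace each call by at most four calls of width one. ∎

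## 5 Conclusions

Under a hard cap on black-box solver calls, the bias of sampling with parity constraints can be removed, but only with a nearly linear number of calls. With disjunctions of $n^c$ parity systems, the optimal number is $\Theta(n/\log n)$. With one system per call, a size estimate, and sufficiently large $n$, the best error attainable in $q$ calls lies between $2^{-O(q^4\log^2q)}$ and $2^{-\Omega(q^3)}$ for large $q$.

Two gaps remain: a factor of $\log n$ for exact sampling at width one, and the exponent of $q$, between three and four, for approximate sampling. The lower bounds do not cover algorithms that inspect the model, replicate it within a call, or add arbitrary constraints. We have not optimized the constants or evaluated the samplers experimentally.

## A Appendix: Proofs

*Proof of Lemma 5.* A thin set has linear rank at most $qs(d+1)=R-1<n$, so it lies in a hyperplane. A cell not contained in a hyperplane has at least half of its points outside it. This verifies Definition 2 with $D=1$.

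Write $\Delta=\sum_Uc_U\chi_U$, where each $U$ is disjoint from $B$ and has rank at most $R$. The same formula defines $\Delta$ on all $Z\subseteq X$, with $\Delta(Z)=\Delta(Z\setminus B)$. Since $2^R=2^{n-d}\le m$, accuracy near $B$ gives
$$|\Delta(Z)|\le\epsilon\qquad\text{whenever }|Z|\le2^R.\tag{3}$$

We first bound $\Delta(Z)$ for an arbitrary $Z$. Let $Y_l$ be a uniformly random linear subspace of dimension $l$, for $0\le l\le n$. For a set $W$ of rank $j$,
$$\mathbb P[W\subseteq Y_l]=\prod_{a=0}^{j-1}\frac{2^l-2^a}{2^n-2^a},$$
which is a polynomial of degree $j$ in $2^l$. Also,
$$\chi_U(Z\cap Y_l)=\sum_{W\subseteq U\cap Z}(-1)^{|W|}\mathbf 1[W\subseteq Y_l].$$
Hence $\mathbb E\,\Delta(Z\cap Y_l)=\pi(2^l)$ for a polynomial $\pi$ of degree at most $R$. By (3), $|\pi(2^l)|\le\epsilon$ for $l=0,\dots,R$. These nodes differ pairwise by at least one, so Lagrange interpolation gives
$$|\Delta(Z)|=|\pi(2^n)|\le(R+1)2^{nR}\epsilon\le2^{n^2}\epsilon.\tag{4}$$

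We next express $\Phi$ through evaluations. With hyperplanes as containers, $\varphi(U)$ depends only on the span of $U$. The Möbius function of the lattice of subspaces is $\mu(Y,Y')=(-1)^j2^{\binom j2}$, where $j=\dim Y'-\dim Y$ [13]. Möbius inversion gives
$$\varphi(U)=\sum_{Y\supseteq U}\alpha_Y,\qquad\alpha_Y=\sum_{Y'\supseteq Y}\mu(Y,Y')\varphi(Y'),$$
with both sums over linear subspaces. There are at most $2^{n^2}$ subspaces and $0\le\varphi\le1$, so $\sum_Y|\alpha_Y|\le2^{3n^2}$.

Since $\mathbf 1[U\subseteq Y]=\chi_U(X\setminus Y)$, we obtain
$$\Phi(\Delta)=\sum_Y\alpha_Y\,\Delta(X\setminus Y).$$
Together with (4), this proves the lemma. ∎

*Proof of Lemma 8.* Fix $x\in S$.

*The isolation polynomial.* By inclusion–exclusion, a random cell through $x$ with $j$ rows isolates $x$ with probability $I(2^{-j})$, where
$$I(y)=\sum_{W\subseteq S\setminus\{x\}}(-1)^{|W|}y^{\operatorname{rank}(W-x)}.$$
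This is a form of the critical theorem of Crapo and Rota [14]. We have $I(0)=1$.

We use the classical fact that the coefficient of $y^j$ has absolute value at most $\binom{|S|-1}j$. To verify it, define the same polynomial for any list of vectors. It is zero if the list contains the zero vector. Otherwise, for a nonempty list, it equals $I'(y)-yI''(y)$, where $I'$ is obtained by deleting the last vector and $I''$ by also reducing the others modulo that vector. Induction and Pascal's rule give the bound.

*Extrapolation.* For $0\le l\le r$, put $j_l=h+r+1+4l$ and $y_l=2^{-j_l}$. The Lagrange weights for evaluating at zero from these nodes are
$$\lambda_l=\prod_{a=1}^{l}\frac1{1-16^{-a}}\prod_{a=1}^{r-l}\frac1{1-16^a}.$$
They satisfy $\sum_l\lambda_l=1$ and $\sum_l\lambda_ly_l^j=0$ for $1\le j\le r$. Since $|\lambda_l|\le\frac{15}{14}15^{-(r-l)}$, we have
$$\Lambda:=\sum_{l<r}|\lambda_l|<\tfrac18,\qquad|\lambda_r-1|\le\Lambda.$$
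Let $J=\sum_l\lambda_lI(y_l)$. Because $|S|y_l\le2^{-r-1}$, the coefficient bound gives
$$|1-J|\le\tfrac54\sum_{j>r}2^{-(r+1)j}\le2^{-r^2}.\tag{5}$$

*A two-call estimator.* Given a random cell through $x$ with $j_r$ rows, choose $l<r$ with probability $|\lambda_l|/\Lambda$, and set
$$\xi=\lambda_r\,\mathbf 1[\text{all }j_r\text{ rows isolate }x]+\Lambda\operatorname{sgn}(\lambda_l)\,\mathbf 1[\text{the first }j_l\text{ rows isolate }x].$$
This takes two calls, and $\mathbb E\xi=J$. The second event implies the first. Hence $\xi=0$ if the cell does not isolate $x$, and $\xi\in[3/4,5/4]$ if it does.

*The sampler.* Draw a random cell with $j_r$ rows and call the solver, failing on $\bot$. If it returns $x$, compute $\xi_0$ from this cell, and compute $\xi_1,\dots,\xi_r$ from independent random cells through $x$. Output $x$ with probability
$$\frac45\,\xi_0\int_0^1\prod_{j=1}^r(1-v\xi_j)\,dv.\tag{6}$$
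This uses at most $2r+3$ calls.

We check that (6) is a probability. It is at most one because $|1-v\xi_j|\le1$. If $\xi_1,\dots,\xi_r$ all vanish, the integral is one. Otherwise, let $c\ge1$ of them be nonzero. On $[0,4/5]$ the integrand is at least $(1-5v/4)^c$. On $[4/5,1]$ its absolute value is at most $(2/5)^c$. The integral is therefore at least
$$\frac4{5(c+1)}-\frac15\Big(\frac25\Big)^c>0.$$

Finally, a given $x\in S$ lies in the first cell with probability $y_r$. If it is isolated there, the solver must return it. If it is not, its value of $\xi_0$ is zero, so the solver's choice is irrelevant. The probability of outputting $x$ is thus
$$\frac45y_rJ\int_0^1(1-vJ)^r\,dv=\frac{4y_r}{5(r+1)}\big(1-(1-J)^{r+1}\big).$$
The rate $4y_r/(5(r+1))$ is at least $2^{-h-6r-2}$, and by (5) the error is at most $2^{-r^3}$. ∎
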